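\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bE}{\bm E}
\newcommand{\bF}{\bm F}\newcommand{\bI}{\bm I}\newcommand{\bM}{\bm M}
\newcommand{\bP}{\bm P}\newcommand{\bQ}{\bm Q}\newcommand{\bR}{\bm R}
\newcommand{\bS}{\bm S}\newcommand{\bU}{\bm U}\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}\newcommand{\bZ}{\bm Z}
\newcommand{\be}{\bm e}\newcommand{\bff}{\bm f}\newcommand{\bh}{\bm h}
\newcommand{\bx}{\bm x}\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{One Geometric Covariance Estimator for All Unitarily Invariant Norms: Sharp Constants and a Clutter Rank Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
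\maketitle

\begin{abstract}
The geometric estimators of Aubry, De Maio, and Pallotta project an $N\times N$ sample covariance matrix onto the matrices that have a given noise floor and condition number at most $\kappa$. Each unitarily invariant norm requires its own optimization, and the outcome is guaranteed only in that norm. Here the construction is extended to a bound on the clutter rank, and its dependence on the norm is removed at the least possible cost. One explicit matrix, the Frobenius projection, is proved to be within a closed form factor $C$ of the optimum in all unitarily invariant norms at once. Without the rank bound, $C$ is the best factor any estimator can guarantee, for every $N$ and $\kappa$, and $C<1+1/\kappa$ when $\kappa\ge N-1$. With a rank bound $r\le N-3$, it is best possible whenever $N\ge8$ or $\kappa\ge3$. Without the rank bound, the worst ratio between the estimation error and that of the sample covariance is also computed exactly. For $\kappa\ge7(N-1)$ it lowers the known factor $2$ to at most $2/\sqrt3+1/(2\kappa)$, and no feasible estimator can guarantee less than $2/\sqrt3$ in all the norms.
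\end{abstract}

\section{Introduction}
An adaptive radar filter is built from an estimate of the interference covariance matrix. The sample covariance is adequate when about twice as many homogeneous training vectors as degrees of freedom are available \cite{Reed}. This is seldom the case in practice, and the usual remedy is to restrict the estimate to a set that encodes prior knowledge.

For Gaussian data, Maximum Likelihood (ML) estimates are known for several such sets. A noise floor is imposed in \cite{Gerlach}, a condition number bound in \cite{Won}, both of them in \cite{CML}, and a clutter rank constraint in \cite{Kang}. Toeplitz structure is combined with a condition number bound in \cite{ATOM}.

When the data distribution is unknown, the likelihood can be replaced by a distance from the sample covariance. In \cite{Tanaka}, the nearest matrix with bounded condition number is sought. The problem is reduced to the eigenvalues for unitarily invariant norms, and to one variable for Ky Fan $p$-$k$ norms. In \cite{ADP}, the starting point of the present work, a noise floor is included. The main result there, \cite[Theorem III.3]{ADP}, states that for every unitarily invariant norm a nearest matrix is obtained by clipping the sample eigenvalues, at a level that solves a scalar convex problem depending on the norm. It is also observed there that, in the chosen norm, the estimation error is at most twice that of the sample covariance. A clutter rank bound is left as a topic for future research. In \cite{Wang}, fast algorithms are given for the Frobenius norm.

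All these geometric guarantees concern the norm selected at the design stage. The application rarely dictates that norm, and \cite{ADP} suggests running a bank of receivers, one per norm. Nearness problems that have a common minimizer for all unitarily invariant norms are characterized in \cite{NP}. The present problem is not among them, so the question is how close to a common minimizer one can get. Simultaneous approximation in all symmetric norms has been studied in scheduling and resource allocation \cite{Azar,Goel}, and the viewpoint of approximate majorization is taken from there.

This paper answers the question, and strengthens the results of \cite{ADP} in three ways.
\begin{itemize}
\item The reduction to one variable is extended to the nonconvex set that includes a clutter rank bound. This step is a short adaptation of the arguments of \cite{Tanaka,ADP}.
\item The Frobenius projection is shown to solve the problem for all norms at once, up to an explicit factor $C$. On the set of \cite{ADP}, and under a rank bound apart from a few corner cases, no estimator has a smaller factor (Theorem \ref{main}). This is the main contribution. For $\kappa\ge N-1$ and no rank bound, $C<1+1/\kappa$, whereas equivalence of norms only gives $\sqrt N$.
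\item On the set of \cite{ADP}, the exact constant that compares the estimation error with that of the sample covariance is found (Theorem \ref{error}). As $\kappa$ grows it tends to $2/\sqrt3$, which no feasible estimator can beat (Theorem \ref{lower}).
\end{itemize}
Without a rank bound the estimator is the Frobenius one of \cite{ADP}. What is new, to the best of my knowledge, are the guarantees and the matching lower bounds.

Section \ref{sec:problem} states the problem. Section \ref{sec:derivation} constructs the estimator and gives the main theorem. Section \ref{sec:performance} studies the estimation error, and Section \ref{sec:conclusions} lists what remains open. The proofs are in the Appendix.

\section*{Notation}
Vectors and matrices are in boldface, $(\cdot)^\dag$ is the conjugate transpose, and $\mathbb H^N$ is the set of $N\times N$ Hermitian matrices, ordered by $\succeq$. For $\bA\in\mathbb H^N$, the vector $\bm\lambda(\bA)$ lists the eigenvalues in decreasing order. The positive part of a real number or of a Hermitian matrix is $(\cdot)_+$, and $\oplus$ is the direct sum. The symbol $\|\cdot\|$ stands for any unitarily invariant norm. The spectral and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. The Ky Fan norm $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values of a matrix, or of the $k$ largest moduli of the entries of a vector.

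\section{Problem Formulation}\label{sec:problem}
Let $\bm r_1,\ldots,\bm r_K\in\mathbb C^N$, $N\ge2$, be zero-mean training vectors with common covariance $\bM$. Nothing else is assumed about their joint law. The prior knowledge is
\[
\bM=\bR+\sigma_n^2\bI,\qquad \bR\succeq\bm0,\qquad \rank\bR\le r,\qquad \sigma_n^2\ge\sigma^2,\qquad \frac{\lambda_{\max}(\bM)}{\lambda_{\min}(\bM)}\le\kappa,
\]
where $\sigma^2>0$, $\kappa\ge1$, and $r\in\{1,\ldots,N-1\}$ are given. Put $n=N-r$. Then $\bX=\bM/\sigma^2$ ranges over
\[
\cX_r=\{\bX\in\mathbb H^N:\ \lambda_{r+1}(\bX)=\cdots=\lambda_N(\bX)\ge1,\ \ \lambda_1(\bX)\le\kappa\lambda_N(\bX)\}.
\]
For $r=N-1$ the rank bound imposes nothing on $\bM$, and $\cX_{N-1}$ is the convex set of \cite{ADP}.

Let $\widehat\bS=\frac1K\sum_i\bm r_i\bm r_i^\dag$ and $\bS=\widehat\bS/\sigma^2$. For a given norm, the geometric estimate solves
\[
\mathcal P:\qquad \min_{\bX\in\cX_r}\|\bX-\bS\|.
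\]
Call $\bY\in\cX_r$ a \emph{$c$-universal projection} of $\bS$ if
\begin{equation}\label{universal}
\|\bY-\bS\|\le c\min_{\bX\in\cX_r}\|\bX-\bS\|\quad\text{for every unitarily invariant norm.}
\end{equation}
Let $C^\star$ be the infimum of the numbers $c$ such that every $\bS\succeq\bm0$ has a $c$-universal projection. No estimator with values in $\cX_r$ can guarantee a factor below $C^\star$, whatever its form or cost. The goal is to find $C^\star$ and an explicit estimator that attains it.

Four classical facts are used \cite[Chs. III and IV]{Bhatia}. Let $\bA,\bB\in\mathbb H^N$.
\begin{itemize}
\item[(F1)] $\|\bA\|=g(\bm\lambda(\bA))$, where the gauge function $g$ is a norm on $\mathbb R^N$. It is invariant under permutations and sign changes, and nondecreasing in the modulus of each entry.
\item[(F2)] $\|\bA-\bB\|\ge g(\bm\lambda(\bA)-\bm\lambda(\bB))$ (Lidskii--Mirsky).
\item[(F3)] If $\|\bA\|_{(k)}\le\|\bB\|_{(k)}$ for all $k$, then $\|\bA\|\le\|\bB\|$ for every unitarily invariant norm (Ky Fan).
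\item[(F4)] $\|\bA\|_{(k)}=\max\{\tr(\bU\bA):\ \bU\in\mathbb H^N,\ \|\bU\|_2\le1,\ \|\bU\|_*\le k\}$.
\end{itemize}

\section{Derivation of the Universal Structured Covariance Estimator}\label{sec:derivation}
The first step reduces $\mathcal P$ to one variable. Fix a spectral decomposition $\bS=\bU_S\diag(d_1,\ldots,d_N)\bU_S^\dag$ with $d_1\ge\cdots\ge d_N$. Let $\kappa_i=\kappa$ for $i\le r$ and $\kappa_i=1$ for $i>r$. For $u\ge1$ define
\[
\bX(u)=\bU_S\diag(x_1(u),\ldots,x_N(u))\bU_S^\dag,\qquad x_i(u)=\min\{\kappa_iu,\max\{d_i,u\}\},
\]
and the residual vector $\bh(u)$ with entries
\[
h_i(u)=|x_i(u)-d_i|=(d_i-\kappa_iu)_++(u-d_i)_+ .
\]

\begin{lemma}\label{reduction}
For every $u\ge1$, $\bX(u)\in\cX_r$ and $\|\bX(u)-\bS\|=g(\bh(u))$. Conversely, if $\bX\in\cX_r$ has smallest eigenvalue $v$, then $\|\bX-\bS\|\ge g(\bh(v))$ for every unitarily invariant norm.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:reduction}.\end{IEEEproof}

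Next, a level $u$ is chosen once and for all. The function
\[
\varphi(u)=\sum_{i=1}^N(u-d_i)_+-\sum_{i=1}^N\kappa_i(d_i-\kappa_iu)_+
\]
is continuous, nondecreasing, and nonnegative for $u\ge d_1$. Set
\begin{equation}\label{estimator}
\hat u=\min\{u\ge1:\varphi(u)\ge0\},\qquad \widehat\bX=\bX(\hat u),\qquad \widehat\bM=\sigma^2\widehat\bX .
\end{equation}
By construction,
\begin{equation}\label{balance}
\varphi(\hat u)\ge0,\qquad\text{and}\qquad \varphi(\hat u)=0\ \text{ if }\ \hat u>1 .
\end{equation}
Since $2\varphi$ is the derivative of $\sum_ih_i^2$, the matrix $\widehat\bX$ is a Frobenius projection of $\bS$ onto $\cX_r$.

The level $\hat u$ is explicit. If $\varphi(1)\ge0$, it equals $1$. Otherwise, one scan of the sorted breakpoints $d_i$ and $d_i/\kappa_i$ finds, in $O(N)$ operations, the affine piece on which $\varphi$ first reaches zero. With $u$ any interior point of that piece,
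\[
\hat u=\frac{\sum_{i:\,d_i>\kappa_iu}\kappa_id_i+\sum_{i:\,d_i<u}d_i}{\sum_{i:\,d_i>\kappa_iu}\kappa_i^2+\#\{i:d_i<u\}} .
\]

Now define
\begin{equation}\label{constC}
c_1=\frac{\kappa(N-1-\kappa)}{\kappa^2+N-1},\qquad c_2=\frac{\kappa r+n-2}{\kappa^2r+n},\qquad c_3=\frac{n-2}{n},\qquad C=1+\max\{c_1,c_2,c_3\}.
\end{equation}
Since $c_2\ge0$, one has $C\ge1$. The key step compares the residual at $\hat u$ with the residual at any other level.

\begin{lemma}\label{comparison}
For all $v\ge1$ and $k=1,\ldots,N$, $\ \|\bh(\hat u)\|_{(k)}\le C\,\|\bh(v)\|_{(k)}$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:comparison}.\end{IEEEproof}

The two lemmas lead to the main result.

\begin{theorem}\label{main}
Let $N\ge2$, $1\le r\le N-1$, and $\kappa\ge1$.
\begin{enumerate}
\item For each unitarily invariant norm, $g(\bh(u))$ is convex and attains its minimum on $u\ge1$. If $u^\star$ is a minimizer, $\bX(u^\star)$ solves $\mathcal P$.
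\item For every $\bS\succeq\bm0$, the matrix $\widehat\bX$ in \eqref{estimator} satisfies
\[
\|\widehat\bX-\bS\|\le C\min_{\bX\in\cX_r}\|\bX-\bS\|
\]
in all unitarily invariant norms simultaneously.
\item The factor is optimal among all estimators, that is, $C^\star=C$, if $r=N-1$. The same holds if $r\le N-3$ and either $N\ge8$ or $\kappa\ge3$. In every case,
\begin{equation}\label{sandwich}
1+\max\{c_1,\tilde c_2,c_3\}\le C^\star\le C,\qquad \tilde c_2=\frac{\kappa r+n-2}{\kappa^2r+n+(\kappa-1)(n-1)} .
\end{equation}
The lower bound holds even if \eqref{universal} is required only for the spectral and trace norms.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

For $r=N-1$, item 1) is the reduction of \cite[Theorem III.3]{ADP}, with $u$ normalized to be the smallest eigenvalue of the estimate. Two special cases of items 2) and 3) deserve comment.

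\subsection{Unconstrained Clutter Rank}
On the set of \cite{ADP}, for all $N$ and $\kappa$,
\[
C^\star=\max\left\{\frac{(N-1)(\kappa+1)}{\kappa^2+N-1},\ \frac{(N-1)\kappa(\kappa+1)}{(N-1)\kappa^2+1}\right\}.
\]
Both terms have the form $(N-1)(1+x)/(N-1+x^2)$, with $x=\kappa$ and $x=1/\kappa$. This function peaks at $x=\sqrt N-1$, so $C^\star\le(1+\sqrt N)/2$. Under strong interference $\kappa\ge N-1$, so that $c_1\le0$ and
\[
C^\star=1+c_2<1+1/\kappa .
\]
In this regime, tuning the projection to a norm reduces the distance in that norm by a fraction less than $1/\kappa$.

The spectral projection does not share this property. For $\bS=\diag(2\kappa,\ldots,2\kappa,1)$, Lemma \ref{reduction} forces every spectral projection to have smallest eigenvalue $2-1/(\kappa+1)$. Its trace distance from $\bS$ is then at least $N\kappa/(\kappa+1)$, while $\bX(2)$ is at trace distance $1$.

\subsection{Low-Rank Clutter}
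If $r\le N-3$ and $\kappa\ge N-1$, then $c_1\le0$ and $c_2\le c_3$ (see Appendix \ref{app:main}). Hence
\[
C^\star=2-\frac{2}{N-r}.
\]
The cost of not choosing a norm then depends only on the dimension of the noise subspace.

\section{Performance Analysis}\label{sec:performance}
This section turns from the distance to $\bS$ to the distance to the true covariance. The bounds are deterministic, so they hold for every sample size and every data distribution. If $\bX\in\cX_r$, Theorem \ref{main} and the triangle inequality give $\|\widehat\bX-\bX\|\le(1+C)\|\bS-\bX\|$. The same argument gives the factor $2$ of \cite[Sec. II]{ADP} for an estimator tuned to the norm. For $r=N-1$, which is assumed from now on, the exact factor of $\widehat\bX$ can be found.

\subsection{Exact Error Constant}
Let $N\ge3$, $\kappa>1$, and $q=N-2$. For $\theta>0$ put $\rho=q/(\theta^2+q)$ and
\begin{equation}\label{gamma}
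\gamma(\theta)=\begin{cases}\dfrac{\rho\theta+2\sqrt{4-\rho+\rho\theta^2}}{4-\rho}&\text{if }\theta^2(\theta-3)\le2q,\\[2ex]
1+\rho(\theta-1)&\text{otherwise,}\end{cases}
\qquad \gamma_0(\theta)=\frac{\theta(\theta+N-1)}{\theta^2+N-1}.
\end{equation}
The analysis rests on the following bound.

\begin{lemma}\label{spectral}
Let $\bP,\bQ$ be orthogonal projectors with $\bP\bQ=\bm0$. Let $\bA=\bQ\bA\bQ\succeq\bm0$, $\bB=\bP\bB\bP\succeq\bm0$, and $\bF=\bE+\bB-\bA$, where $\bE\in\mathbb H^N$ and $\|\bE\|_2\le1$. Suppose that, for some $\theta>0$ and $\tau\in\mathbb R$,
\[
\bP\bF\bP\preceq\theta\tau\bP,\qquad \bQ\bF\bQ\succeq\tau\bQ,\qquad \theta\tr\bB\le\tr\bA .
\]
Then $\lambda_{\max}(\bF)\le\max\{\gamma(\theta),\gamma_0(\theta)\}$.
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:spectral}.\end{IEEEproof}

\begin{theorem}\label{error}
Let $\Gamma=\max\{\gamma(1/\kappa),\gamma(\kappa),\gamma_0(\kappa)\}$. For every $\bS\succeq\bm0$, every $\bX\in\cX_{N-1}$, and every unitarily invariant norm,
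\begin{equation}\label{oracle}
\|\widehat\bX-\bX\|\le\Gamma\,\|\bS-\bX\| .
\end{equation}
For each $N\ge3$ and $\kappa>1$, no smaller constant is valid in \eqref{oracle}, even for the spectral norm alone. If $\kappa\ge7(N-1)$, then
\begin{equation}\label{largekappa}
\frac2{\sqrt3}\le\Gamma\le\frac2{\sqrt3}+\frac1{2\kappa}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:error}.\end{IEEEproof}

The estimate $\widehat\bM$ is a continuous function of the data, since it comes from a Euclidean projection onto a closed convex set. Hence, whenever $\bM$ obeys the model,
\[
\mathbb E\|\widehat\bM-\bM\|^2\le\Gamma^2\,\mathbb E\|\widehat\bS-\bM\|^2
\]
in every unitarily invariant norm. For large $\kappa$, $\Gamma^2$ is close to $4/3$, while squaring the earlier factor gives $4$. For example, take $\kappa=10^3$ and $N=8$ or $N=16$, the dimensions of the spatial and Doppler studies in \cite{ADP}. Then $C<1.001$ and $\Gamma<1.156$.

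\subsection{Comparison with Other Estimators}
For the spectral estimator of \cite{ADP}, the factor $2$ is attained. Let $\bX=\diag(\kappa,1,\ldots,1)$ and $\bS=\bX-\epsilon\bI$ with $\epsilon>0$ small. By \cite[Theorem III.5, item 2)]{ADP}, that estimator returns $\diag(\kappa-2\epsilon,1,\ldots,1)$, whose spectral error is $2\epsilon$. So, for $\kappa\ge7(N-1)$, $\widehat\bX$ has a strictly smaller worst-case error ratio in the spectral norm itself. The next result shows that almost no further gain is possible in this regime.

\begin{theorem}\label{lower}
Let $\kappa>1$, and let $\Pi$ be any map from the positive semidefinite matrices to $\cX_{N-1}$. Suppose that $\|\Pi(\bS)-\bX\|\le c\|\bS-\bX\|$ for all $\bS\succeq\bm0$ and $\bX\in\cX_{N-1}$, in both the spectral and the trace norm. Then
\[
c\ge\max\{2/\sqrt3,\ C-1\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

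When $\kappa$ is small relative to $N$, $\Gamma$ may exceed $2$. Since $\Gamma\le C+1$, Theorem \ref{lower} shows that even then it is within an additive $2$ of the best constant available to an estimator that is not tuned to the norm.

The number $2/\sqrt3$ is familiar as the norm of triangular truncation on $2\times2$ matrices \cite{ACN}. The same mechanism is at work here: in the extremal examples, clipping cancels one entry of a $2\times2$ error matrix.

\section{Conclusions}\label{sec:conclusions}
The geometric estimation problem has been solved under noise floor, condition number, and clutter rank constraints. One explicit estimator has been shown to serve all unitarily invariant norms at once. On the constraint set of \cite{ADP}, its approximation factor is the best possible for every dimension and condition number bound. Its error constant on that set has been computed exactly, and is optimal among all feasible estimators up to $1/(2\kappa)$ when $\kappa\ge7(N-1)$.

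Three questions remain open. For $r=N-2$, and for $r\le N-3$ with $N\le7$ and $\kappa<3$, only the bounds \eqref{sandwich} on $C^\star$ are proved. The exact error constant under a rank bound is not determined. Finally, the results concern matrix norms, and no claim is made about the output signal to interference plus noise ratio.

\appendix
\subsection{Proof of Lemma \ref{reduction}}\label{app:reduction}
One has $x_i(u)=u$ for $i>r$ and $x_i(u)\in[u,\kappa u]$ for $i\le r$. Thus $\bX(u)\in\cX_r$, and (F1) gives its distance from $\bS$.

If $\bX\in\cX_r$ has smallest eigenvalue $v$, then $v\ge1$ and $\lambda_i(\bX)\in[v,\kappa_iv]$ for all $i$. The distance from $d_i$ to this interval is $h_i(v)$, so $|\lambda_i(\bX)-d_i|\ge h_i(v)$. The claim follows from (F2) and (F1). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{comparison}}\label{app:comparison}
Write $h_i=h_i(\hat u)$. The support $\mathcal J$ of $\bh(\hat u)$ is the disjoint union of
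\[
\mathcal A=\{i:d_i>\kappa_i\hat u\}\qquad\text{and}\qquad\mathcal B=\{i:d_i<\hat u\}.
\]
Assume $\mathcal J\neq\emptyset$ and $t=|v-\hat u|>0$, since otherwise there is nothing to prove. Put $w_i=\kappa_i$ on $\mathcal A$ and $w_i=1$ on $\mathcal B$.

\emph{1) A family of ratios.} For $i\in\mathcal A$ and $\mathcal L\subseteq\mathcal B$, or for $i\in\mathcal B$ and $\mathcal L\subseteq\mathcal A$, the claim is that
\begin{equation}\label{Phi}
\Phi(i,\mathcal L):=\frac{w_i\left(\sum_{j\in\mathcal L}w_j-w_i\right)}{w_i^2+\sum_{j\in\mathcal L}w_j^2}\le C-1 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $i\in\mathcal A$ and $i\le r$, then $\Phi=\kappa(|\mathcal L|-\kappa)/(\kappa^2+|\mathcal L|)$. This increases with $|\mathcal L|\le N-1$, so $\Phi\le c_1$.
\item If $i\in\mathcal A$ and $i>r$, every element of $\mathcal B$ exceeds $i$. Hence $|\mathcal L|\le n-1$ and $\Phi=(|\mathcal L|-1)/(|\mathcal L|+1)\le c_3$.
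\item If $i\in\mathcal B$, then $N\in\mathcal B$. So $\mathcal L$ contains $p\le r$ indices not exceeding $r$ and $s\le n-1$ other indices, and
\[
\Phi=\frac{\kappa p+s-1}{\kappa^2p+s+1}\le\frac{\kappa p+n-2}{\kappa^2p+n}.
\]
The last ratio is monotone in $p\in[0,r]$, so it is at most $\max\{c_3,c_2\}$.
\end{itemize}

\emph{2) Moving from $\hat u$ to $v$.} Let $(\mathcal D,\mathcal G)=(\mathcal A,\mathcal B)$ if $v>\hat u$, and $(\mathcal D,\mathcal G)=(\mathcal B,\mathcal A)$ if $v<\hat u$. In the second case $\hat u>1$. So in both cases \eqref{balance} gives
\begin{equation}\label{DG}
\sum_{i\in\mathcal D}w_ih_i\le\sum_{i\in\mathcal G}w_ih_i .
\end{equation}
Define $y_i=(h_i-tw_i)_+$ on $\mathcal D$ and $y_i=h_i+tw_i$ on $\mathcal G$. Then $y_i=(d_i-\kappa_iv)_+$ on $\mathcal A$ and $y_i=(v-d_i)_+$ on $\mathcal B$, so $0\le y_i\le h_i(v)$.

Let $z_i=(h_i-y_i)/t$. On $\mathcal G$, $z_i=-w_i$. On $\mathcal D$, $0<z_i\le w_i$, with equality whenever $y_i>0$; in particular $w_iy_i=z_iy_i$ there. Put $W=\sum_{j\in\mathcal J}w_j|z_j|>0$. Substituting $h_i=y_i+tz_i$ in \eqref{DG} gives
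\begin{equation}\label{tbound}
t\le-\frac1W\sum_{j\in\mathcal J}z_jy_j .
\end{equation}

\emph{3) A symmetric matrix with small row sums.} Define $\bm T$, indexed by $\mathcal J$, as follows. Let $T_{ij}=|z_iz_j|/W$ if one index is in $\mathcal D$ and the other in $\mathcal G$. Let $T_{ii}=1-w_i^2/W$ if $y_i>0$. All other entries are zero. The matrix is symmetric. It is entrywise nonnegative, because $y_i>0$ implies $|z_i|=w_i$ and hence $W\ge w_i^2$. Each row sum $R_i$ is at most $C$, by \eqref{Phi} and the following estimates.
\begin{itemize}
\item If $i\in\mathcal D$ and $y_i>0$, then $W\ge w_i^2+\sum_{\mathcal G}w_j^2$. Hence
\[
R_i=1+\frac{w_i(\sum_{\mathcal G}w_j-w_i)}{W}\le1+\Phi(i,\mathcal G)_+ .
\]
\item If $i\in\mathcal D$ and $y_i=0$, then, using $z_i\le w_i$,
\[
R_i\le\frac{z_i\sum_{\mathcal G}w_j}{w_iz_i+\sum_{\mathcal G}w_j^2}\le\frac{w_i\sum_{\mathcal G}w_j}{w_i^2+\sum_{\mathcal G}w_j^2}\le1+\Phi(i,\mathcal G).
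\]
\item If $i\in\mathcal G$, then
\[
R_i\le1+\left(\frac{w_i(\sum_{\mathcal D}z_j-w_i)}{w_i^2+\sum_{\mathcal D}w_jz_j}\right)_+ .
\]
The ratio is monotone in each $z_j\in[0,w_j]$, so it is largest at a vertex of this box. At a vertex it equals $\Phi(i,\mathcal L)$ for some $\mathcal L\subseteq\mathcal D$.
\end{itemize}

\emph{4) Conclusion.} Let $\mathcal I\subseteq\mathcal J$ with $|\mathcal I|\le k$. If $\sum_{\mathcal I}z_i\le0$, then $\sum_{\mathcal I}h_i\le\sum_{\mathcal I}y_i\le\|\bh(v)\|_{(k)}$. Otherwise, use \eqref{tbound} and discard nonpositive terms:
\[
\sum_{i\in\mathcal I}h_i\le\sum_{i\in\mathcal I}\Big(y_i-\frac{z_i}W\sum_{j\in\mathcal J}z_jy_j\Big)\le\sum_{j\in\mathcal J}\Big(\sum_{i\in\mathcal I}T_{ij}\Big)y_j .
\]
By part 3) and the symmetry of $\bm T$, the coefficients of the $y_j$ lie in $[0,C]$ and add up to at most $kC$. The right side is therefore at most $C\|\bh(v)\|_{(k)}$. Maximizing over $\mathcal I$ completes the proof. \hfill$\blacksquare$

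\subsection{Proof of Theorem \ref{main}}\label{app:main}
\emph{Item 1).} Each $h_i$ is nonnegative and convex, and tends to infinity with $u$. By (F1), $g(\bh(u))$ is convex and continuous, and it attains its minimum. Lemma \ref{reduction} shows that this minimum is the value of $\mathcal P$ and is achieved by $\bX(u^\star)$.

\emph{Item 2).} Fix a norm, apply Lemma \ref{comparison} with $v=u^\star$, and use (F3).

\emph{Item 3).} Suppose that $\bY\in\cX_r$ satisfies \eqref{universal} for the spectral and trace norms, and let $v=\lambda_N(\bY)$. By Lemma \ref{reduction}, for every $u\ge1$,
\begin{equation}\label{two}
\max_ih_i(v)\le c\max_ih_i(u),\qquad \sum_ih_i(v)\le c\sum_ih_i(u).
\end{equation}
Three spectra are tested.

(a) Let $\kappa\le N-1$ and $\bm d=(\kappa+1,1,\ldots,1)$. At $u=1+1/(\kappa+1)$ the largest residual is $1/(\kappa+1)$. At $u=1$ the residuals sum to $1$. With $v=1+x$, \eqref{two} gives
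\[
(\kappa+1)(1-\kappa x)\le c,\qquad 1+(N-1-\kappa)x\le c .
\]
Adding these with weights $N-1-\kappa$ and $\kappa(\kappa+1)$ eliminates $x$ and yields $c\ge1+c_1$.

(b) Let $\bm d$ consist of $r$ entries $2\kappa$, then $n-1$ entries $2$, then one entry $1$. At $u=2-1/(\kappa+1)$ the largest residual is $\kappa/(\kappa+1)$. At $u=2$ the residuals sum to $1$. At $v=2-x$, the residuals in the three groups are at least $\kappa x$, $x$, and $1-x$. With $\eta=\kappa r+n-2\ge0$, \eqref{two} gives
\[
\frac{\kappa+1}{\kappa}(1-x)\le c,\qquad 1+\eta x\le c .
\]
The weights $\kappa\eta$ and $\kappa+1$ yield $c\ge1+\eta/(\kappa\eta+\kappa+1)=1+\tilde c_2$.

(c) Let $\kappa>1$, $n\ge2$, and $\bm d=(\kappa,\ldots,\kappa,1)$. At $u=(\kappa+1)/2$ the largest residual is $(\kappa-1)/2$. At $u=\kappa$ the residuals sum to $\kappa-1$. With $v=\kappa-(\kappa-1)x$, the last $n$ residuals give
\[
2(1-x)\le c,\qquad 1+(n-2)x\le c .
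\]
The weights $n-2$ and $2$ yield $c\ge1+c_3$.

The parameter values excluded in (a) and (c) are harmless. If $\kappa>N-1$, then $c_1<0\le\tilde c_2$. If $n=1$, then $c_3<0$. If $\kappa=1$, then $c_3\le(N-2)/N=c_1$. This proves \eqref{sandwich}.

It remains to see when the two sides of \eqref{sandwich} agree. If $r=N-1$, then $\tilde c_2=c_2$. Now let $n\ge3$. The ratio $c_2$ lies between $\kappa r/(\kappa^2r)=1/\kappa$ and $c_3$. If $\kappa\ge3$, then $1/\kappa\le1/3\le c_3$, so $c_2\le c_3$. If $\kappa<3$ and $N\ge8$, then
\[
c_1-\frac{N-2}N=\frac{(N-1)(\kappa-1)(N-2-2\kappa)}{N(\kappa^2+N-1)}\ge0,\qquad
\frac{N-2}N-c_2=\frac{r(\kappa-1)\,[(N-2)(\kappa+1)-N]}{N(\kappa^2r+n)}\ge0,
\]
so $c_2\le c_1$. In all these cases $C^\star=C$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{spectral}}\label{app:spectral}
\emph{1) Rank-one perturbations.} Let $\bE$ be any Hermitian matrix with $\|\bE\|_2\le1$, let $\be$ be a unit vector, and put $c=-\be^\dag\bE\be\in[-1,1]$. For real $b$, let $\mu=\lambda_{\max}(\bE+b\be\be^\dag)$. The claim is that
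\begin{equation}\label{rankone}
b\le c\ \Longrightarrow\ \mu\le2/\sqrt3,\qquad\qquad b\le\rho(\theta+c)\ \Longrightarrow\ \mu\le\gamma(\theta).
\end{equation}

The first expression for $\gamma(\theta)$ in \eqref{gamma} is the unique positive root $\gamma_1$ of the convex quadratic
\[
\pi(y)=4(y^2-1)-\rho(\theta+y)^2 .
\]
Since $\pi(1)<0<\pi(\theta+2)$, one has $1<\gamma_1<\theta+2$. Moreover, $\gamma_1\ge\theta-2$ if and only if $\theta^2(\theta-3)\le2q$. Indeed, both statements hold for $\theta\le3$, and for $\theta>3$ the equivalence follows from
\[
\pi(\theta-2)=\frac{4(\theta-1)\,[\theta^2(\theta-3)-2q]}{\theta^2+q}.
\]
In particular $\gamma(\theta)>1$ in both branches, so it may be assumed that $\mu>1$.

Then $b>0$, and the eigenvalue equation gives $1=b\,\be^\dag(\mu\bI-\bE)^{-1}\be$. For $|y|\le1$ one has $(\mu-y)^{-1}\le(\mu+y)/(\mu^2-1)$. Therefore
\[
\mu^2-1\le b(\mu-c).
\]
If $b\le c$, the right side is at most $\mu^2/4$, which proves the first implication. If $b\le\rho(\theta+c)$, then
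\[
\mu^2-1\le\rho(\theta+c)(\mu-c)\le\rho(\theta+\mu)^2/4,
\]
so $\mu\le\gamma_1$. If in addition $\gamma_1<\theta-2$, the product $(\theta+c)(\mu-c)$ decreases in $c$ on $[-1,1]$. Its value at $c=-1$ gives $\mu\le1+\rho(\theta-1)$. This proves \eqref{rankone}.

For later use, note that $c_\theta=\max\{-1,(\gamma_1-\theta)/2\}$ lies in $[-1,1]$ and satisfies
\begin{equation}\label{ctheta}
\theta+c_\theta>0,\qquad \gamma(\theta)^2-1=\rho(\theta+c_\theta)(\gamma(\theta)-c_\theta).
\end{equation}

\emph{2) The case $\rank\bQ\le q$.} In the setting of the lemma, let now $\mu=\lambda_{\max}(\bF)$, with unit eigenvector $\bx$, and assume $\mu>1$. Then $\bx^\dag\bB\bx>0$, so $\bP\bx=\alpha\be$ with $\alpha>0$ and $\be$ a unit vector. Put $b=\be^\dag\bB\be>0$ and $c=-\be^\dag\bE\be$. Then
\begin{equation}\label{first}
\mu\le\bx^\dag(\bE+b\be\be^\dag)\bx,\qquad b-c=\be^\dag\bF\be .
\end{equation}
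The hypotheses give $b-c\le\theta\tau$ and $\tr\bA\ge\theta b>0$. They also give $\bA=\bQ\bE\bQ-\bQ\bF\bQ\preceq(1-\tau)\bQ$, so $\tau<1$.

If $\rank\bQ\le q$, then $\theta b\le q(1-\tau)$. Eliminating $\tau$ yields $b\le\rho(\theta+c)$. Hence $\mu\le\gamma(\theta)$ by \eqref{first} and \eqref{rankone}.

\emph{3) The case $\rank\bQ=N-1$.} Here $\bx=\alpha\be+\beta\bff$, where $\bff$ is a unit vector in the range of $\bQ$, $\beta\ge0$, and $\alpha^2+\beta^2=1$. Put $a=\bff^\dag\bA\bff\ge0$ and $c'=\bff^\dag\bE\bff$. Then $\mu=\bx^\dag\bE\bx+\alpha^2b-\beta^2a$, and
\begin{equation}\label{three}
b-\theta\tau\le c,\qquad a+\tau\le c',\qquad \theta b-a+q\tau\le q .
\end{equation}
The last inequality follows from $\theta b\le\tr\bA\le a+q(1-\tau)$. Define
\[
z=\frac{\theta\alpha^2+\beta^2}{\theta^2+q+1},\qquad \nu=z-\beta^2=\frac{\theta\alpha^2-(\theta^2+q)\beta^2}{\theta^2+q+1}.
\]
Regard $c$ and $c'$ as linear functions of $\bE$, and introduce the affine functions
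\[
L(\bE)=\bx^\dag\bE\bx+\alpha^2\rho(\theta+c),\qquad L'(\bE)=\bx^\dag\bE\bx+(\alpha^2-\theta z)c+\nu c'+qz .
\]
By \eqref{rankone}, $L\le\gamma(\theta)$ on the whole unit ball of the spectral norm, for every $\beta$. From $(\theta^2+q)z=\theta\alpha^2-\nu$ one obtains
\begin{equation}\label{LL}
L'(\bE)=L(\bE)+\nu\left(c'+\frac{\theta c-q}{\theta^2+q}\right).
\end{equation}

Suppose that $\nu\le0$. The first and third inequalities in \eqref{three} give $b\le\rho(\theta+c)+\theta a/(\theta^2+q)$. Hence
\[
\mu\le L(\bE)+a\left(\frac{\theta\alpha^2}{\theta^2+q}-\beta^2\right)\le L(\bE)\le\gamma(\theta).
\]

Suppose that $\nu>0$, that is, $\beta^2<y_0:=\theta/(\theta^2+\theta+q)$. Add the inequalities \eqref{three} with the positive weights $\alpha^2-\theta z=(\nu+qz)/\theta$, $\nu$, and $z$. The left side becomes $\alpha^2b-\beta^2a$, so $\mu\le L'(\bE)$. Now $L'(\bE)=qz+\tr(\bW\bE)$, where
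\[
\bW=\theta z\,\be\be^\dag+z\,\bff\bff^\dag+\alpha\beta(\be\bff^\dag+\bff\be^\dag).
\]
The maximum of $L'$ on the unit ball is $qz+\|\bW\|_*$. Thus
\[
\mu\le\Psi:=qz+\max\{(\theta+1)z,\ \omega\},\qquad \omega=\sqrt{(\theta-1)^2z^2+4\alpha^2\beta^2}.
\]
Three possibilities remain.
\begin{itemize}
\item Let $\theta\le1$. Then $y_0\le1/2$, so $z$ and $\alpha^2\beta^2$ are nondecreasing in $\beta^2\in[0,y_0]$, and so is $\Psi$. At $\beta^2=y_0$ one has $\nu=0$ and $L'=L$ by \eqref{LL}. Hence $\Psi\le\gamma(\theta)$.
\item Let $\theta>1$ and $\omega\le(\theta+1)z$. Since $z\le\theta/(\theta^2+q+1)$, it follows that $\Psi=(\theta+q+1)z\le\gamma_0(\theta)$.
\item Let $\theta>1$ and $\omega>(\theta+1)z$. The matrix
\[
\bE_0=\omega^{-1}\left[(\theta-1)z(\be\be^\dag-\bff\bff^\dag)+2\alpha\beta(\be\bff^\dag+\bff\be^\dag)\right]
\]
has unit spectral norm, and $L'(\bE_0)=\Psi$. For this matrix $c=c'\le0$. So \eqref{LL} gives $\Psi\le L(\bE_0)\le\gamma(\theta)$. \hfill$\blacksquare$
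\end{itemize}

\subsection{Proof of Theorem \ref{error}}\label{app:error}
Call a pair $(\bE,\bF)$ of Hermitian matrices \emph{admissible} if there are orthogonal projectors $\bP,\bQ$ with $\bP\bQ=\bm0$, matrices $\bA=\bQ\bA\bQ\succeq\bm0$ and $\bB=\bP\bB\bP\succeq\bm0$, and $t\in\mathbb R$ such that
\[
\bE=\bF+\bA-\bB,\qquad \bQ\bF\bQ\succeq\kappa t\bQ,\qquad \bP\bF\bP\preceq t\bP,\qquad \delta:=\tr\bB-\kappa\tr\bA\ge0,\qquad t\delta\le0 .
\]

\emph{1) The pair $(\bS-\bX,\widehat\bX-\bX)$ is admissible.} Since $\varphi(u)<0$ for $u<d_N$, one has $\hat u\ge d_N$. So $\widehat\bX$ is obtained by clipping all the eigenvalues of $\bS$ to $[\hat u,\kappa\hat u]$. Take $\bA=(\bS-\kappa\hat u\bI)_+$ and $\bB=(\hat u\bI-\bS)_+$, and let $\bQ$ and $\bP$ project onto their ranges. Let $v=\lambda_N(\bX)$ and $t=\hat u-v$. The two matrix inequalities follow from $v\bI\preceq\bX\preceq\kappa v\bI$. Finally, $\delta=\varphi(\hat u)\ge0$. If $\delta>0$, then $\hat u=1$ by \eqref{balance}, so $t\le0$.

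\emph{2) Admissible pairs satisfy $\|\bF\|_2\le\Gamma\|\bE\|_2$.} Admissibility is preserved by positive scaling, so it suffices to prove $\|\bF\|_2\le\Gamma$ when $\|\bE\|_2\le1$.

Apply Lemma \ref{spectral} to $-\bF=-\bE+\bA-\bB$, with $(\bP,\bB)$ and $(\bQ,\bA)$ exchanged, $\theta=\kappa$, and $\tau=-t$. This gives $\lambda_{\max}(-\bF)\le\Gamma$.

If $\delta=0$, the lemma also applies to $\bF$, with $\theta=1/\kappa$ and $\tau=\kappa t$. Since $\gamma_0(1/\kappa)\le1$, it gives $\lambda_{\max}(\bF)\le\gamma(1/\kappa)$.

If $\delta>0$ and $\lambda_{\max}(\bF)>1$, construct $\be$, $b$, and $c$ as in \eqref{first}. Then $b-c\le t\le0$, and \eqref{rankone} gives $\lambda_{\max}(\bF)\le\mu_0:=2/\sqrt3$. For $\theta\le1$,
\[
\pi(\mu_0)=\frac{\theta\,[\mu_0^2\theta-q(\theta+2\mu_0)]}{\theta^2+q}<0,
\]
so $2/\sqrt3\le\gamma(1/\kappa)\le\Gamma$.

\emph{3) A duality property.} Let $(\bE,\bF)$ be admissible and $\bU\in\mathbb H^N$. The claim is that there is $\bZ\in\mathbb H^N$ such that
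\begin{equation}\label{dual}
(-\bU,-\bZ)\ \text{is admissible}\qquad\text{and}\qquad\tr(\bU\bF)\le\tr(\bZ\bE).
\end{equation}
For $s\in\mathbb R$ put
\[
\bA_s=(\kappa s\bQ-\bQ\bU\bQ)_+,\qquad \bB_s=(\bP\bU\bP-s\bP)_+,\qquad \delta_s=\tr\bB_s-\kappa\tr\bA_s .
\]
The function $\delta_s$ is continuous, nonnegative for large negative $s$, and nonpositive for large positive $s$. If $\delta=0$, choose $s$ with $\delta_s=0$. If $\delta>0$, choose $s=0$ when $\delta_0\ge0$, and otherwise choose $s<0$ with $\delta_s=0$. In every case
\[
\delta_s\ge0,\qquad s\delta_s=0,\qquad s\delta\le0,\qquad t\delta_s\le0 .
\]
Set $\bZ=\bU+\bA_s-\bB_s$, and let $\bQ'$ and $\bP'$ project onto the ranges of $\bA_s$ and $\bB_s$. Then $\bQ'\bZ\bQ'=\kappa s\bQ'$ and $\bP'\bZ\bP'=s\bP'$. So $(-\bU,-\bZ)$ is admissible, with data $\bP',\bQ',\bA_s,\bB_s,-s$. Also $\bQ\bZ\bQ\succeq\kappa s\bQ$ and $\bP\bZ\bP\preceq s\bP$. Therefore
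\[
\tr(\bZ\bF)-\tr(\bU\bF)=\tr((\bA_s-\bB_s)\bF)\ge-t\delta_s\ge0,
\]
\[
\tr(\bZ\bE)-\tr(\bZ\bF)=\tr(\bZ(\bA-\bB))\ge-s\delta\ge0,
\]
which proves \eqref{dual}.

\emph{4) All norms.} This step follows the classical interpolation between the spectral and trace norms, with \eqref{dual} playing the role of the adjoint of a linear map.

First choose $\bU$ with $\|\bU\|_2\le1$ and $\tr(\bU\bF)=\|\bF\|_*$. Part 2) gives $\|\bZ\|_2\le\Gamma$. So \eqref{dual} yields $\|\bF\|_*\le\Gamma\|\bE\|_*$ for every admissible pair.

Next, by (F4), choose $\bU$ with $\|\bU\|_2\le1$, $\|\bU\|_*\le k$, and $\tr(\bU\bF)=\|\bF\|_{(k)}$. The spectral and trace bounds, applied to $(-\bU,-\bZ)$, give $\|\bZ\|_2\le\Gamma$ and $\|\bZ\|_*\le\Gamma k$. By \eqref{dual} and (F4), $\|\bF\|_{(k)}\le\Gamma\|\bE\|_{(k)}$. Now (F3) and part 1) give \eqref{oracle}.

\emph{5) Sharpness.} Let $\epsilon>0$ be small. Take $\bX=\diag(2\kappa,2,\ldots,2)$ and $\bS=\bX-\epsilon\bI$. Solving $\varphi(u)=0$ gives $\hat u=2-\epsilon\gamma_0(\kappa)/\kappa$. Hence $\|\widehat\bX-\bX\|_2=\gamma_0(\kappa)\|\bS-\bX\|_2$.

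Now let $(\theta,\varsigma)$ be $(1/\kappa,1)$ or $(\kappa,-1)$. Put $c=c_\theta$, $s=\sqrt{1-c^2}$, $b=\rho(\theta+c)>0$, and $\tau=(b-c)/\theta$, so that $1-\tau=\theta b/q$. Define
\[
\bE=\begin{bmatrix}-c&s\\ s&c\end{bmatrix}\oplus\bI_q,\qquad
\bF=\begin{bmatrix}\theta\tau&s\\ s&c\end{bmatrix}\oplus\tau\bI_q,\qquad
\bY=2\kappa\diag(\theta,\sqrt\theta,1,\ldots,1).
\]
Then $\|\bE\|_2=1$. The leading block of $\bF$ has characteristic polynomial $y^2-1-b(y-c)$, so $\|\bF\|_2\ge\gamma(\theta)$ by \eqref{ctheta}. The matrix $\bY$ has condition number $\kappa$ and smallest eigenvalue at least $2$. Let
\[
\bS=\bY+\varsigma\epsilon(\bE-\bF)=\bY+\varsigma\epsilon\diag(-b,0,\theta b/q,\ldots,\theta b/q).
\]
The perturbation pushes the extreme eigenvalues of $\bY$ outward, and the total decrease at the bottom is $\kappa$ times the total increase at the top. So $\varphi$ vanishes at $\lambda_N(\bY)$, where it is strictly increasing, and $\widehat\bX=\bY$.

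The eigenvalues of $\bY-\varsigma\epsilon\bF$ are
\[
\theta(2\kappa-\varsigma\epsilon\tau)+O(\epsilon^2),\qquad 2\kappa\sqrt\theta+O(\epsilon),\qquad 2\kappa-\varsigma\epsilon\tau\ \ (q\text{ times}).
\]
For this matrix, therefore, $\lambda_{\max}-\kappa\lambda_{\min}=O(\epsilon^2)$. Since $\kappa>1$, the matrix $\bX=\bY-\varsigma\epsilon\bF+H\epsilon^2\bI$ belongs to $\cX_{N-1}$ for a large constant $H$ and all small $\epsilon$. As $\epsilon\to0$,
\[
\frac{\|\widehat\bX-\bX\|_2}{\|\bS-\bX\|_2}\to\frac{\|\bF\|_2}{\|\bE\|_2}\ge\gamma(\theta).
\]
Thus each of the three terms defining $\Gamma$ is a lower bound on any valid constant.

\emph{6) Proof of \eqref{largekappa}.} The lower bound was shown in part 2). Let $\kappa\ge7(N-1)$. Then $\gamma(\kappa)$ is given by the second branch of \eqref{gamma}, and
\[
\gamma(\kappa)\le\gamma_0(\kappa)=1+\frac{(N-1)(\kappa-1)}{\kappa^2+N-1}<\frac87<\frac2{\sqrt3}.
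\]
So $\Gamma=\gamma(\theta)$ with $\theta=1/\kappa\le1/14$. The positive root of $\pi$ increases with $\rho$, and $\rho\le1$. Hence
\[
\Gamma\le\frac{\theta+2\sqrt{3+\theta^2}}3\le\frac2{\sqrt3}+\frac\theta3+\frac{\theta^2}{3\sqrt3}\le\frac2{\sqrt3}+\frac\theta2 .
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{lower}}\label{app:lower}
By the triangle inequality, $\|\Pi(\bS)-\bS\|\le(c+1)\|\bX-\bS\|$ for all $\bX\in\cX_{N-1}$, in both norms. Item 3) of Theorem \ref{main} then gives $c+1\ge C$.

For the other bound, fix $\ell\in(1,\kappa)$ and let
\[
\bY=\diag(1,\ell,\ldots,\ell),\qquad \bm D=\diag(1,0,\ldots,0),\qquad \bS=\bY-\epsilon\bm D .
\]
Write $\Pi(\bS)=\bY+\epsilon\bm\Delta$, where $\bm\Delta$ may depend on $\epsilon$. Since $\Pi(\bS)\succeq\bI$, one has $\Delta_{11}\ge0$.

Let $\bF$ be a fixed Hermitian matrix with $F_{11}=0$. The smallest eigenvalue of $\bY-\epsilon\bF$ is $1+O(\epsilon^2)$, and the largest is $\ell+O(\epsilon)$. So $\bX=\bY-\epsilon\bF+H\epsilon^2\bI$ belongs to $\cX_{N-1}$ for a large constant $H$ and all small $\epsilon>0$. For both norms, the hypothesis gives
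\begin{equation}\label{test}
\|\bF+\bm\Delta\|\le c\,\|\bF-\bm D\|+O(\epsilon),
\end{equation}
where the remainder does not depend on $\bm\Delta$.

Consider the following matrices, padded with zeros to size $N$:
\[
\bF_1^\pm=\begin{bmatrix}0&\pm\sqrt2\\ \pm\sqrt2&1\end{bmatrix},\qquad
\bU_1^\pm=\frac13\begin{bmatrix}1&\pm\sqrt2\\ \pm\sqrt2&2\end{bmatrix},
\]
\[
\bF_2^\pm=\begin{bmatrix}0&\pm\sqrt2\\ \pm\sqrt2&-2\end{bmatrix},\qquad
\bU_2^\pm=\frac1{\sqrt3}\begin{bmatrix}1&\pm\sqrt2\\ \pm\sqrt2&-1\end{bmatrix}.
\]
They satisfy $\|\bF_1^\pm-\bm D\|_2=\sqrt3$, $\|\bF_2^\pm-\bm D\|_*=3$, and $\|\bU_1^\pm\|_*=\|\bU_2^\pm\|_2=1$. Apply \eqref{test} to $\bF_1^\pm$ in the spectral norm and to $\bF_2^\pm$ in the trace norm. Bound each left side from below by $\tr(\bU_j^\pm(\bF_j^\pm+\bm\Delta))$, and average over the two signs. This gives
\[
2+\frac{\Delta_{11}+2\Delta_{22}}3\le\sqrt3\,c+O(\epsilon),\qquad 2\sqrt3+\frac{\Delta_{11}-\Delta_{22}}{\sqrt3}\le3c+O(\epsilon).
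\]
If $\Delta_{22}\ge0$, the first inequality gives $c\ge2/\sqrt3-O(\epsilon)$. If $\Delta_{22}<0$, the second does. Letting $\epsilon\to0$ completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Reed} I. S. Reed, J. D. Mallett, and L. E. Brennan, ``Rapid convergence rate in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 10, 1974.
\bibitem{Gerlach} M. Steiner and K. Gerlach, ``Fast converging adaptive processor or a structured covariance matrix,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 36, 2000.
\bibitem{Won} J.-H. Won, J. Lim, S.-J. Kim, and B. Rajaratnam, ``Condition-number-regularized covariance estimation,'' \emph{J. R. Stat. Soc. B}, vol. 75, 2013.
\bibitem{CML} A. Aubry, A. De Maio, L. Pallotta, and A. Farina, ``Maximum likelihood estimation of a structured covariance matrix with a condition number constraint,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
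\bibitem{Kang} B. Kang, V. Monga, and M. Rangaswamy, ``Rank-constrained maximum likelihood estimation of structured covariance matrices,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 50, 2014.
\bibitem{ATOM} A. Aubry, P. Babu, A. De Maio, and M. Rosamilia, ``New methods for MLE of Toeplitz structured covariance matrices with applications to RADAR problems,'' arXiv:2307.03923, 2023.
\bibitem{Tanaka} M. Tanaka and K. Nakata, ``Positive definite matrix approximation with condition number constraint,'' \emph{Optim. Lett.}, vol. 8, 2014.
\bibitem{ADP} A. Aubry, A. De Maio, and L. Pallotta, ``A geometric approach to covariance matrix estimation and its applications to radar problems,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018. Statements are numbered as in arXiv:1704.06074.
\bibitem{Wang} S. Wang, ``An efficient numerical method for condition number constrained covariance matrix approximation,'' arXiv:2008.06851, 2020.
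\bibitem{NP} V. Noferini and F. Poloni, ``Matrix nearness problems revisited,'' arXiv:2610.40313, 2026.
\bibitem{Azar} Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger, ``All-norm approximation algorithms,'' \emph{J. Algorithms}, vol. 52, 2004.
\bibitem{Goel} A. Goel and A. Meyerson, ``Simultaneous optimization via approximate majorization for concave profits or convex costs,'' \emph{Algorithmica}, vol. 44, 2006.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. New York: Springer, 1997.
\bibitem{ACN} J. R. Angelos, C. C. Cowen, and S. K. Narayan, ``Triangular truncation and finding the norm of a Hadamard multiplier,'' \emph{Linear Algebra Appl.}, vol. 170, pp. 117--135, 1992.
\end{thebibliography}

\end{document}
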